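# A Rounding-Free Proof that the Quadratic Relaxation of MAP Estimation is Exact

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of the theorem of Ravikumar and Lafferty that MAP estimation in a pairwise Markov random field is equivalent to its quadratic programming relaxation. The optimality gap of the relaxation is written as a sum of nonnegative terms. The sign of the sum shows that the optimal values agree, and its equality case shows that any labeling in the support of an optimal solution is a MAP configuration. The node-by-node rounding procedure of earlier proofs, and its analysis, can therefore be dropped. The identity is classical, and the gain is a shorter proof rather than a new technique. A separate argument shows that keeping the heaviest label at each node of an approximate solution increases the optimality gap by at most a factor linear in the number of nodes.

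## 1. Introduction

Finding a most probable, or maximum a posteriori (MAP), configuration of a Markov random field is an NP-hard problem that is often approached through continuous relaxations. One of the most compact relaxations replaces the label at each node by a probability vector, which turns a pairwise energy into a quadratic function. The main result of Ravikumar and Lafferty (2006) is that nothing is lost in doing so. The two problems have the same optimal value (their Theorem 3.1), and a solution of either is efficiently converted into a solution of the other (their Theorem 3.2).

Their proof obtains the value by averaging over independent random labels, and then obtains the conversion by the method of conditional expectations. Lê-Huu and Paragios (2018) derive both statements, for cliques of any size, from block coordinate descent. Theirs is the simplest earlier proof of the full equivalence that we know. Tightness itself has older roots. Rosenberg (1972) treated multilinear polynomials in binary variables, and Lê-Huu and Alahari (2021) also credit Berthod (1982). We have not compared the proofs in those two early papers with ours.

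In this paper we show that the conversion needs no rounding procedure. One may choose any label of positive weight at each node, without looking at the parameters, the graph, or the other choices. This is stronger than the original statement and easier to prove, because it is the equality case of the inequality that gives the value.

The ingredients are not ours. The averaging step is that of Ravikumar and Lafferty, and is the usual formula for a multilinear extension (Owen, 1972). For the equality of values alone, we do not improve on their argument. Deducing optimality on a support from optimality of a mixture is familiar from game theory (Nash, 1951). For binary variables, the resulting description of the optimal set goes back, as we recall, to Rosenberg, and Xu et al. (2020) use the same term-by-term reasoning for multilinear polynomials on boxes. Our point is that this reasoning replaces the whole algorithmic part of the equivalence proof.

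Section 2 fixes notation and describes the earlier proofs. The new proof opens Section 3 and uses no outside result. Sections 3.1 and 3.2 discuss the convex approximation and inexact solutions, and Section 4 treats inner polytope relaxations. None of these later parts is needed for the main theorem.

## 2. Notation and Background

Let $G=(V,E)$ be a graph without loops on $V=\{1,\dots,n\}$. Each node $s$ has a nonempty set $\mathcal X_s$ of at most $k$ labels. The parameters $\theta_{s;i}$ and $\theta_{s,i;t,j}$ are arbitrary real numbers. A configuration $x\in\prod_s\mathcal X_s$ has energy

$$
e(x)=\sum_{s\in V}\theta_{s;x_s}+\sum_{(s,t)\in E}\theta_{s,x_s;t,x_t},
$$

and the MAP problem asks for a configuration attaining

$$
e^*=\max_x e(x). \tag{1}
$$

The quadratic programming (QP) relaxation is

$$
\begin{aligned}
\max_\mu\quad & Q(\mu)=\sum_{s;i}\theta_{s;i}\,\mu(s;i)+\sum_{(s,t)\in E;\,i,j}\theta_{s,i;t,j}\,\mu(s;i)\,\mu(t;j)\\
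\text{subject to}\quad & \sum_i\mu(s;i)=1,\qquad \mu(s;i)\ge 0 .
\end{aligned}\tag{2}
$$

For a configuration $x$, let $\delta_x$ be the feasible point that puts weight one on label $x_s$ at each node $s$. Thus $Q(\delta_x)=e(x)$.

### 2.1. Sequential Rounding

The proofs of Ravikumar and Lafferty (2006) and of Lê-Huu and Paragios (2018) share a procedure. It starts from a maximizer of (2) and visits the nodes in turn. At each node it scores the labels against the current vectors of the neighbors, and moves all the weight to a best label. One shows that a step cannot decrease $Q$, carries this through the $n$ steps, and compares the final configuration with the starting point. The procedure takes $O(nk+|E|k^2)$ operations.

## 3. Quadratic Relaxation

We begin with the optimal value, and arrange the computation so that the case of equality is visible.

**Theorem 3.1.** *Problem (2) has maximum $e^*$, attained at $\delta_x$ for every MAP configuration $x$.*

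*Proof.* Let $\mu$ be feasible. The product distribution $p(x)=\prod_s\mu(s;x_s)$ has node marginals $\mu(s;i)$ and edge marginals $\mu(s;i)\mu(t;j)$. Hence $Q(\mu)=\sum_x p(x)e(x)$, that is,

$$
e^*-Q(\mu)\;=\;\sum_x\bigl(e^*-e(x)\bigr)\prod_s\mu(s;x_s). \tag{3}
$$

Every term on the right is nonnegative, so $Q(\mu)\le e^*$. If $x$ is a MAP configuration, then $Q(\delta_x)=e(x)=e^*$. $\square$

This converts solutions of (1) into solutions of (2). The other direction can be read from the same identity.

**Theorem 3.2.** *Let $\mu$ be any solution of (2). At each node $s$, pick any label $y_s$ with $\mu(s;y_s)>0$. Then $y$ is a MAP configuration.*

*Proof.* The left side of (3) is zero, so every term on the right is zero. In the term for $y$ the product is positive, so $e(y)=e^*$. $\square$

This completes the proof of the equivalence. A label of positive weight exists at every node because the weights sum to one, so the conversion is a single scan of the at most $nk$ entries of $\mu$. The sum in (3) is never evaluated.

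The identity also gives the converse of Theorem 3.2: if every configuration in the support of $p$ is a MAP configuration, then $\mu$ is optimal. The proofs apply unchanged to larger cliques, since the marginal of $p$ on any set of nodes is the product of their vectors.

### 3.1. Convex Approximation

Since $Q$ need not be concave, Ravikumar and Lafferty also maximize

$$
Q_d(\mu)=Q(\mu)+\sum_{s;i}d(s;i)\,\mu(s;i)\bigl(1-\mu(s;i)\bigr)
$$

over the feasible set of (2), with $d(s;i)\ge0$ large enough to make $Q_d$ concave. We include their additive guarantee to mark the limit of the simplification. The argument is essentially theirs, and it does use sequential rounding.

**Theorem 3.3.** *From a maximizer $\mu$ of $Q_d$, one can compute in polynomial time a configuration $y$ with*

$$
e(y)\;\ge\; e^*-\sum_{s;i}d(s;i)\,\mu(s;i)\bigl(1-\mu(s;i)\bigr)\;\ge\; e^*-\frac14\sum_{s;i}d(s;i).
$$

*Proof.* For a MAP configuration $x$ we have $Q_d(\mu)\ge Q_d(\delta_x)=e^*$, so $Q(\mu)$ is at least the middle expression. The function $Q$ is affine in the vector of any one node. That vector can therefore be replaced by one of the at most $k$ point masses without decreasing $Q$. Doing this at each node in turn gives $y$ with $e(y)\ge Q(\mu)$. The last inequality follows from $a(1-a)\le\frac14$. $\square$

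An arbitrary choice from the support would fail here. Take two binary nodes with $e(x)=2$ if $x_1\ne x_2$ and $e(x)=0$ otherwise, and let $d\equiv1$. On the feasible set,

$$
Q_d(\mu)=2-\bigl(\mu(1;0)-\mu(2;1)\bigr)^2-\bigl(\mu(1;1)-\mu(2;0)\bigr)^2 .
$$

The uniform point is a maximizer, and Theorem 3.3 promises energy at least one. Yet the configuration $(0,0)$ lies in its support and has energy zero.

### 3.2. Approximate Solutions

Theorem 3.2 concerns exact solutions, and it is natural to ask whether decoding without the parameters tolerates small errors. Let $y_s$ be a heaviest label at node $s$, so that $\mu(s;y_s)\ge1/k$. Keeping only the term for $y$ in (3) gives $e^*-e(y)\le k^n\,(e^*-Q(\mu))$.

Because $Q$ involves only pairs of nodes, pairwise independence can replace full independence, and the factor becomes linear in $n$. The random set used below comes from a known extremal problem, that of maximizing the probability that pairwise independent bits all equal one (Benjamini et al., 2012; see also Peled et al., 2008). We have not seen it applied to MAP decoding.

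**Theorem 3.4.** *Let $n,k\ge2$, and put $r=\lceil (n-1)/k\rceil$, $N=rk+1$ and $C=1+N(k-1)$. If $\mu$ is feasible for (2) and $\mu(s;y_s)\ge1/k$ for every node $s$, then*

$$
e^*-e(y)\;\le\; C\,\bigl(e^*-Q(\mu)\bigr).
$$

*The factor $C$ is best possible when $n\equiv1\pmod k$.*

*Proof.* Note that $N\ge n$ and $C=k(1+r(k-1))$. With probability $1/C$, let $S=\{1,\dots,N\}$. With the remaining probability $N(k-1)/C$, let $S$ be a uniformly random $r$-element subset of $\{1,\dots,N\}$. For $s\neq t$,

$$
\Pr(s\in S)=\frac{1+r(k-1)}{C}=\frac1k,\qquad
\Pr(s,t\in S)=\frac{1+(k-1)(r-1)/k}{C}=\frac1{k^2}.
$$

The point $\nu=(k\mu-\delta_y)/(k-1)$ is feasible by hypothesis. Let $\mu^S$ agree with $\delta_y$ at the nodes in $S$ and with $\nu$ at the other nodes. Its node vectors are pairwise independent, and its mean is $\frac1k\delta_y+(1-\frac1k)\nu=\mu$. Hence

$$
e^*-Q(\mu)=\mathbb E\bigl[e^*-Q(\mu^S)\bigr].
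$$

The quantity in brackets is nonnegative by Theorem 3.1, and it equals $e^*-e(y)$ with probability at least $1/C$. This proves the bound.

Now suppose $n\equiv1\pmod k$, so that $n=N$. Take the complete graph with $k$ labels per node, fix $y$, and let $\mu$ be uniform. Let $A(x)$ count the nodes with $x_s=y_s$, and set $e(x)=-(A(x)-r)^2$. This is a pairwise energy with $e^*=0$. Under the product distribution, $A$ is binomial with parameters $n$ and $1/k$, so

$$
e^*-Q(\mu)=\frac{n(k-1)}{k^2}+\Bigl(\frac nk-r\Bigr)^2=\frac{C}{k^2},
\qquad
e^*-e(y)=(n-r)^2=\frac{C^2}{k^2}.
$$

The ratio is exactly $C$. $\square$

In particular, if the parameters are integers and $e^*-Q(\mu)<1/C$, then any choice of heaviest labels is an exact MAP configuration.

## 4. Inner Polytope Relaxations

Ravikumar and Lafferty extend tightness to other inner approximations of the marginal polytope, and identity (3) extends with it. Let $\phi(x)$ be the vector of node and edge indicators of $x$, so that $e(x)=\langle\theta,\phi(x)\rangle$. The marginal polytope $\mathcal M$ consists of the vectors $\tau=\sum_xp(x)\phi(x)$, where $p$ is any distribution on configurations. For such a vector,

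$$
e^*-\langle\theta,\tau\rangle=\sum_x\bigl(e^*-e(x)\bigr)\,p(x)\;\ge\;0 .
$$

The maximum of $\langle\theta,\tau\rangle$ over any subset of $\mathcal M$ that contains every $\phi(x)$ is therefore $e^*$. Moreover, any distribution realizing a maximizer is supported on MAP configurations. What is special to the QP is that this distribution can be taken to be a product, so that the labels can be chosen separately.

## 5. Conclusions

The equivalence of MAP estimation and its quadratic relaxation follows from one sum of nonnegative terms and its equality case. The proof uses no update rule, induction over the nodes, or compactness argument. It yields a decoder that reads only the relaxed solution, and the heaviest-label version of that decoder is stable under small errors in the objective. We do not simplify the additive guarantee for the convex approximation, where sequential rounding is still used.
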